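# A Maximum Principle for Mean-Field Systems with Local Interaction and Controlled Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study controlled McKean–Vlasov equations on the torus whose drift, volatility and running cost depend on the density of the state at its current position. The control set is compact and no convexity is assumed. The coefficients are twice differentiable in the density, with growth bounds. The diffusion satisfies a Cordes-type condition, which for isotropic noise, and hence in dimension one, is just uniform parabolicity.

We prove that, at almost every point, an optimal control maximizes the mean Hamiltonian among all space-time periodic control patterns with the same mean density. Conversely, this condition implies first-order optimality under all diffuse spike variations. The same patterns give the exact relaxation of the problem, whose minimizers always exist and satisfy a corresponding principle. In dimension $d\ge3$ we show that the condition cannot be reduced to plane variations in time and space, however often these are iterated.

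**Keywords** Stochastic control · Maximum principle · McKean–Vlasov equation · Local interaction · Quasiconvexity

**Mathematics Subject Classification** 93E20 · 49K20 · 49J45 · 35Q84

## 1 Introduction

This paper concerns the Pontryagin maximum principle for systems in which a particle feels the population through the density at its own position:

$$
dX_t=b(t,X_t,\rho(t,X_t),u_t)\,dt+\sigma(t,X_t,\rho(t,X_t),u_t)\,dW_t,\qquad \mathbb P_{X_t}(dx)=\rho(t,x)\,dx. \tag{1.1}
$$

The state lives on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, the control takes values in a compact metric space $U$, and the cost to be minimized is

$$
J(u)=\mathbb E\Big[\int_0^T f(t,X_t,\rho(t,X_t),u_t)\,dt+h(X_T)\Big]. \tag{1.2}
$$

Equations of this kind arise from moderately interacting particles [16] and represent nonlinear Fokker–Planck equations [2]. The earlier work on mean-field control that is relevant here falls into two families.

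(a) *Smooth dependence on the law.* Peng's principle [17] allows a controlled volatility and a nonconvex control set. It was carried to mean-field systems in [3], and by Buckdahn, Li and Ma [4] to coefficients that are twice differentiable in the sense of Lions. The central observation of [4] is that, under a spike variation of length $\varepsilon$, the terms containing the second derivative in the measure are $o(\varepsilon)$. Spille and Stannat [19] dualize these terms by a third adjoint equation, which again does not enter the maximum condition. They treat common noise in [20].

(b) *Local dependence on the density.* When only the drift is controlled, such problems have been treated by convex duality [1, 5]. Di Persio and Kuchling [6] consider a control in the volatility and leave the maximum principle for future work.

The observation of [4] fails when local dependence and controlled volatility occur together. Suppose the volatility is changed for a time $\varepsilon$ by a feedback of spatial wavelength $\sqrt\varepsilon$ or less. The law hardly moves in the Wasserstein metric, but its density changes by an amount of order one. Every term of a Taylor expansion in the law can then contribute at order $\varepsilon$. Our purpose is to find what replaces the maximum condition.

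Write $z=(t,x)$ and $a=\frac12\sigma\sigma^\top$, and consider the Hamiltonian

$$
H(z,r,u,p,P)=r\,\big[b(z,r,u)\cdot p+a(z,r,u):P-f(z,r,u)\big]. \tag{1.3}
$$

Freeze $z$. A periodic feedback $\alpha(s,y)$ generates a periodic density $r(s,y)$ of prescribed mean $m$ through the equation $\partial_sr=\nabla^2:(r\,a(z,r,\alpha))$. Let $\overline H(z,m,p,P)$ be the supremum over $\alpha$ of the mean of $H(z,r,\alpha,p,P)$. Our main result states that, under Assumptions 3.1 and 3.2, an optimal control satisfies

$$
H(z,\rho^*,u^*,\nabla\psi,\nabla^2\psi)=\overline H(z,\rho^*,\nabla\psi,\nabla^2\psi), \tag{1.4}
$$

where $\psi$ solves a linear adjoint equation. No regularity of the control is required. We also prove that (1.4) is equivalent to first-order optimality under diffuse spike variations, so these variations yield no further first-order condition.

Constant patterns give the expected pointwise maximization in $u$. Plane patterns give explicit new inequalities. For instance, let $b,\sigma$ be independent of the density and let $f=f_0(z,u)+g(z)r$. Put $H_0=b\cdot\nabla\psi+a:\nabla^2\psi-f_0$. Then an optimal feedback satisfies, almost everywhere on $\{\rho^*>0\}$ and for all $u\in U$ and $\xi\ne0$,

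$$
H_0(u)-H_0(u^*)+\frac{\rho^*}{2}\,\partial_r^2H\;
\frac{\big(\xi\cdot(a(u)-a(u^*))\xi\big)^2}{(\xi\cdot a(u)\xi)\,(\xi\cdot a(u^*)\xi)}\le0 . \tag{1.5}
$$

Thus the second derivative in the law appears in the first-order condition. For $d\ge3$, however, even iterated plane patterns do not recover (1.4).

Condition (1.4) is a Fokker–Planck counterpart of Morrey's quasiconvexity [14, 13, 8], and several of our tools have known models.

- For controls in the leading coefficients of divergence-form equations, nonexistence and relaxation by homogenization go back to Murat and Tartar [15, 22].
- For such equations, necessary conditions from plane layers were obtained in [11, 10], and the local representation of limits by periodic structures is proved in [18].
- The contraction argument of Section 2 is the Cordes–Campanato method [12], and diffuse spikes are used in [9].
- The last example adapts the penalization device of Šverák [21].

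Our results require nondegenerate noise, so they do not contain the theorem of [4].

The paper is arranged as follows. Section 2 collects facts on the Fokker–Planck equation. Section 3 formulates the problem and states the theorems. Section 4 treats the variational equations and Section 5 the main estimates. Section 6 proves the maximum principle and the relaxation theorem, and Section 7 gives two examples.

## 2 Preliminaries

Let $Q=(0,T)\times\mathbb T^d$, and let $Y=\mathbb T^{1+d}$ be the *cell*, with points $(s,y)$. The letter $\mathcal O$ stands for either of them. On the space $\mathbb S^d$ of symmetric matrices we use $A:B=\operatorname{tr}AB$ and $|A|^2=A:A$. We write $\nabla^2:A=\sum\partial_i\partial_kA_{ik}$, and $\|\cdot\|$ is the $L^2$ norm. A matrix $A$ is *not definite* if $\xi\cdot A\xi=0$ for some $\xi\ne0$.

Fix a bounded probability density $\rho_0$ on $\mathbb T^d$ and constants $\kappa>0$, $c_1,c_2\ge0$ with $c_1+c_2<1$. The set

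$$
\mathcal C=\{\kappa((1+\gamma)I+N):\ |\gamma|\le c_1,\ N\in\mathbb S^d,\ |N|\le c_2\}
$$

is compact and convex, and consists of uniformly positive matrices.

A *field* on $\mathcal O$ is a map $w=(m,j,A,\ell)$ into $E=\mathbb R\times\mathbb R^d\times\mathbb S^d\times\mathbb R$ with $(m,j,A)\in L^2$ and $\ell\in L^1$. Weak convergence of fields is understood in $L^2\times L^1$. We consider, in the sense of distributions,

$$
\partial_tm+\operatorname{div}j=\nabla^2:A\ \text{ in }Q,\qquad m(0)=\rho_0, \tag{2.1}
$$

$$
\partial_sm=\nabla^2:A\ \text{ in }Y,\qquad \textstyle\int_Ym=\bar m . \tag{2.2}
$$

On $Q$, let $v^0=e^{\kappa t\Delta}\rho_0$. Let $RB$ and $R_1j$ be the solutions, with zero initial value, of $(\partial_t-\kappa\Delta)v=\nabla^2:B$ and $(\partial_t-\kappa\Delta)v=-\operatorname{div}j$. On $Y$, let $v^0=\bar m$ and $R_1=0$, and let $RB$ be the periodic solution of mean zero. Then (2.1), respectively (2.2), says that the *defect*

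$$
\mathsf d(w):=m-v^0-R(A-\kappa mI)-R_1j
$$

vanishes.

On $Q$, multiply all functions by $e^{-\lambda t}$ and extend the data by zero. Then $R$ and $R_1$ become restrictions of the Fourier multipliers

$$
\hat B\mapsto\frac{-\xi\cdot\hat B\xi}{i\tau+\lambda+\kappa|\xi|^2},\qquad
\hat j\mapsto\frac{-i\xi\cdot\hat j}{i\tau+\lambda+\kappa|\xi|^2}. \tag{2.3}
$$

On $Y$, $R$ has the first symbol with $\lambda=0$, and the value $0$ at the origin. Hence, in the weighted norm,

$$
\kappa\|R(gI)\|\le\|g\|,\qquad \kappa\|RB\|\le\|B\|,\qquad 2\sqrt{\kappa\lambda}\,\|R_1j\|\le\|j\|. \tag{2.4}
$$

By the classical $L^p$ estimates for the heat operator, $R$ and $R_1$ are also bounded on $L^4$.

A *coefficient* is a Borel map $G=(r,G^b,G^a,G^f):\mathcal O\times[0,\infty)\to E$ that is $C^1$ in $r$, vanishes at $r=0$, and satisfies

$$
\partial_rG^a\in\mathcal C,\qquad|\partial_rG^b|\le C_0,\qquad|\partial_rG^f|\le C_0(1+r).
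$$

We extend it to $r<0$ by its tangent at $0$. The coefficients used below have a common $C_0$, and generic constants $C$ do not depend on the coefficient.

**Lemma 2.1** *Let $G$ be a coefficient, and let $\bar m\ge0$ if $\mathcal O=Y$. There is a unique $\rho\in L^2(\mathcal O)$ with $\mathsf d(G(\cdot,\rho))=0$, called the density of $G$. It is nonnegative, and*

$$
\|\rho-m\|\le C\,\|\mathsf d(G(\cdot,m))\|\qquad\text{for all }m\in L^2(\mathcal O). \tag{2.5}
$$

*In particular $\|\rho\|\le C$ on $Q$ and $\|\rho\|\le C\bar m$ on $Y$. The functions $\rho^2$ are equi-integrable as $G$ varies and $\bar m$ stays bounded.*

*Proof* Since $\mathcal C$ is convex, $G^a(\cdot,m)-G^a(\cdot,m')=M(m-m')$ with $M$ taking values in $\mathcal C$. By (2.4), the map $m\mapsto m-\mathsf d(G(\cdot,m))$ has Lipschitz constant at most $c_1+c_2$ on $Y$, and at most $c_1+c_2+C_0/(2\sqrt{\kappa\lambda})$ on $Q$. For large $\lambda$ it is a contraction. This gives existence, uniqueness and (2.5). Taking $m=0$ gives the bounds.

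Now write $G^a(\cdot,\rho)=M\rho$ and $G^b(\cdot,\rho)=\beta\rho$, with $M\in\mathcal C$ and $|\beta|\le C_0$. Take smooth $M_n,\beta_n$ obeying the same constraints and converging almost everywhere to $M,\beta$. On $Q$, the solution $\rho_n$ of the corresponding linear equation is the density of a diffusion. On $Y$ it is $\bar m$ times a periodic invariant density. So $\rho_n\ge0$, and $\rho_n\to\rho$ in $L^2$ by (2.5).

Finally, $\rho=\sum_{k\ge0}\mathcal T^kv^0$, where $\mathcal Tv=R((M-\kappa I)v)+R_1(\beta v)$. Uniformly in $G$, each partial sum is bounded in $L^4$ and the tails tend to zero in $L^2$. This proves equi-integrability. □

**Lemma 2.2** *Let $w$ solve (2.2), and put $\bar w=\int_Yw$ and $w_n(t,x)=w(n^2t,nx)$. Let $g\in L^\infty(\mathcal O)$. Adding $g\,(w_n-\bar w)$ to a field on $\mathcal O$ changes its defect by a term that tends to zero in $L^2$. The same holds if $g\in L^2$ and $w$ is bounded.*

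*Proof* Each nonzero Fourier mode of $(m,A)$ solves the differential equation in (2.2). By Fourier truncation it therefore suffices to treat a single mode, of frequency $(\tau,\xi)\neq0$.

Multiplication by the rescaled mode translates the Fourier transform of $g$ (weighted, if $\mathcal O=Q$) by $(n^2\tau,n\xi)$. For fixed $(\tau',\xi')$, the first symbol in (2.3), evaluated at $(n^2\tau+\tau',n\xi+\xi')$, tends to the cell symbol at $(\tau,\xi)$. The second symbol tends to zero. The claim follows from (2.2), Plancherel's theorem and dominated convergence. The last assertion follows by truncating $g$. □

## 3 Problem Formulation

Let $b,\sigma,f$ be continuous on $\overline Q\times[0,\infty)\times U$, with $\sigma$ a $d\times d$ matrix, and let $h\in C^2(\mathbb T^d)$. Put

$$
F(z,r,u)=(r,F^b,F^a,F^f):=(r,\ rb,\ ra,\ rf).
$$

The following assumptions are in force throughout.

**Assumption 3.1** *$F$ is $C^2$ in $r$, and*

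$$
|\partial_rF^b|+(1+r)\big(|\partial_r^2F^b|+|\partial_r^2F^a|\big)+|\partial_r^2F^f|\le C.
$$

*The functions $b$, $a$ and $f/(1+r)$ are uniformly continuous in $(z,u)$, uniformly in $r$.*

**Assumption 3.2** *$\partial_rF^a$ takes its values in $\mathcal C$.*

If $a=a_0I$ with $a_0$ scalar, Assumption 3.2 holds for suitable $\kappa,c_1$ as soon as $\partial_r(ra_0)$ lies between two positive constants. In general it limits the anisotropy of the noise.

Functions of $u$ are extended to probability measures on $U$ by integration. The uniform continuity in Assumption 3.1 then holds on $\overline Q\times\mathcal P(U)$, where $\mathcal P(U)$ carries the Wasserstein distance. We denote a bounded modulus by $\omega$.

An *admissible control* is a weak solution of (1.1) with $u$ progressively measurable, $X_0\sim\rho_0$ and $\rho\in L^2(Q)$. A *kernel* is a Borel map $\nu:Q\to\mathcal P(U)$, and a *feedback* is a Borel map $\alpha:Q\to U$. For a kernel $\nu$, let $\rho^\nu$ be the density of the coefficient $F(\cdot,\cdot,\nu)$, and put

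$$
w[\nu]=F(\cdot,\rho^\nu,\nu),\qquad J(\nu)=\mathcal J(w[\nu]),\qquad
\mathcal J(w)=\int_{\mathbb T^d}h\rho_0+\int_Q(\ell+j\cdot\nabla h+A:\nabla^2h).
$$

An admissible control has the kernel $\nu(t,x)=\operatorname{Law}(u_t\mid X_t=x)$. By Itô's formula and Lemma 2.1, its density is $\rho^\nu$ and its cost is $J(\nu)$.

Conversely, every feedback $\alpha$ is realized by an admissible control (compare [7]). Indeed, the diffusions in the proof of Lemma 2.1 are tight and their densities converge to $\rho^\alpha$ in $L^2$. Every limit therefore solves the required martingale problem.

**The effective Hamiltonian.** A *pattern* is a Borel map $\pi:Y\to\mathcal P(U)$. It is *strict* if it is $U$-valued. For $z\in\overline Q$ and $m\ge0$, Lemma 2.1 gives a unique solution $r\in L^2(Y)$ of

$$
\partial_sr=\nabla_y^2:F^a(z,r,\pi(s,y)),\qquad \textstyle\int_Yr=m. \tag{3.1}
$$

Set $\Phi^\pi(z,m)=\int_YF(z,r,\pi)$. Let $\mathcal K(z,m)$ be the closure of $\{\Phi^\alpha(z,m):\alpha\text{ strict}\}$, and let $\mathcal K(z)=\bigcup_{m\ge0}\mathcal K(z,m)$. The elements of $\mathcal K(z)$ satisfy

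$$
|j|+|A|\le Cm,\qquad|\ell|\le C(m+m^2). \tag{3.2}
$$

The function $\overline H$ of the introduction is

$$
\overline H(z,m,p,P)=\max_{w\in\mathcal K(z,m)}(j\cdot p+A:P-\ell).
$$

Constant patterns show that $\overline H\ge\max_uH$.

**The adjoint equation.** For a kernel $\nu^*$ with density $\rho^*$, consider

$$
\partial_t\psi+\partial_rH(z,\rho^*,\nu^*,\nabla\psi,\nabla^2\psi)=0,\qquad\psi(T)=-h. \tag{3.3}
$$

By Lemma 4.1 it has a unique solution in $W^{1,2}_2(Q)$, the space of $L^2$ functions with $\partial_t\psi,\nabla^2\psi\in L^2$.

**Spike variations.** A *diffuse spike variation of $\nu^*$ of size $\theta$* is a sequence of kernels $\nu_n$ that equal $\nu^*$ outside Borel sets $E_n$, where

$$
\limsup_n|E_n\cap B|\le\theta|B|\qquad\text{for every Borel set }B\subset Q.
$$

Let $\Delta(\theta)\le0$ be the infimum of $\liminf_nJ(\nu_n)-J(\nu^*)$ over all such sequences.

We can now state the main theorem.

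**Theorem 3.3 (Maximum Principle)** *Suppose that Assumptions 3.1 and 3.2 hold. For any kernel $\nu^*$, with density $\rho^*$ and adjoint function $\psi$, the following are equivalent:*

(i) *for almost every $z\in Q$,*

$$
H(z,\rho^*,\nu^*,\nabla\psi,\nabla^2\psi)=\overline H(z,\rho^*,\nabla\psi,\nabla^2\psi); \tag{3.4}
$$

(ii) *$\Delta(\theta)=o(\theta)$ as $\theta\downarrow0$.*

*Both hold if $\nu^*$ is the kernel of an optimal admissible control $(u^*,X^*)$. In that case, for almost every $t$, (3.4) holds almost surely with $z=(t,X_t^*)$ and with $u_t^*$ in place of $\nu^*$.*

**Corollary 3.4** *Suppose that (3.4) holds, and abbreviate $H(r,u)=H(z,r,u,\nabla\psi,\nabla^2\psi)$. For almost every $z$,*

$$
H(r,u)-H(\rho^*,\nu^*)-\partial_rH(\rho^*,\nu^*)(r-\rho^*)\le0 \tag{3.5}
$$

*for all $r\ge0$ and $u\in U$ such that either $r=\rho^*$, or $F^a(z,r,u)-F^a(z,\rho^*,\nu^*)$ is not definite.*

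Inequality (1.5) is the case $r=\rho^*(\xi\cdot a(u^*)\xi)/(\xi\cdot a(u)\xi)$.

An optimal control may fail to exist, even among kernels (Example 7.1). The next theorem covers that situation. Let $\mathcal W$ be the set of fields that solve (2.1) and satisfy $w(z)\in\mathcal K(z)$ almost everywhere.

**Theorem 3.5 (Relaxation)** *Suppose that Assumptions 3.1 and 3.2 hold.*

(i) *$\mathcal W$ is exactly the set of weak limits of sequences $w[\alpha_n]$, with $\alpha_n$ feedbacks. The functional $\mathcal J$ attains its minimum on $\mathcal W$. This minimum equals the infimum of $J$ over feedbacks, over admissible controls, and over kernels.*

(ii) *For each minimizer $w$ there is $\psi\in W^{1,2}_2(Q)$ with $\psi(T)=-h$ such that, almost everywhere,*

$$
j\cdot\nabla\psi+A:\nabla^2\psi-\ell=\overline H(z,m,\nabla\psi,\nabla^2\psi),\qquad
-\partial_t\psi\in\partial_m^-\overline H(z,m,\nabla\psi,\nabla^2\psi).
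$$

*Here $\partial_m^-$ is the Fréchet subdifferential on $[0,\infty)$.*

(iii) *If $\overline H\equiv\max_uH$, then an optimal kernel exists.*

Call $w,w'\in E$ *compatible* if $m=m'$ or if $A-A'$ is not definite. These are the pairs that can be joined across a time slice or across a plane in space, respectively. Let $\mathcal K^{\rm lam}(z)$ be the smallest closed set that contains all $F(z,r,u)$ and contains the segment between any two of its compatible elements. By Corollary 5.2, $\mathcal K^{\rm lam}(z)\subset\mathcal K(z)$.

**Theorem 3.6** *For every $d\ge3$ there is a system satisfying Assumptions 3.1 and 3.2, with $U$ convex, $b=0$, $h=0$, $\rho_0=1$, and smooth $\sigma(u)$ and $f(r,u)$, that has a constant control $u^*$ with the following properties. At every point,*

$$
j\cdot\nabla\psi+A:\nabla^2\psi-\ell\le H(z,\rho^*,u^*,\nabla\psi,\nabla^2\psi)
\quad\text{for all }w\in\mathcal K^{\rm lam}(z)\text{ with }m=\rho^* .
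$$

*Nevertheless (3.4) fails at every point, so $u^*$ is not optimal.*

We do not know whether such an example exists for $d=1$ or $d=2$.

## 4 Variational Equations

Given $\psi$, we write $\langle w\rangle=j\cdot\nabla\psi+A:\nabla^2\psi-\ell$ and $\Psi=|\nabla\psi|+|\nabla^2\psi|$. We begin with the duality relation.

**Lemma 4.1** *Let $G$ be a coefficient on $Q$ with density $\rho$. There is a unique $\psi\in W^{1,2}_2(Q)$ with $\partial_t\psi+\langle\partial_rG(\cdot,\rho)\rangle=0$ and $\psi(T)=-h$. For every field $w$ solving (2.1),*

$$
\mathcal J(w)-\mathcal J(G(\cdot,\rho))=-\int_Q\langle w-G(\cdot,m)\rangle+o(\|m-\rho\|), \tag{4.1}
$$

*where the remainder depends on $w$ only through $m$.*

*Proof* Put $\varphi=\psi+h$ and $\zeta=(\partial_t+\kappa\Delta)\varphi$. Since $\varphi(T)=0$, with the weight $e^{\lambda t}$ we have

$$
\kappa\|\Delta\varphi\|=\kappa\|\nabla^2\varphi\|\le\|\zeta\|,\qquad 2\sqrt{\kappa\lambda}\,\|\nabla\varphi\|\le\|\zeta\|.
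$$

The equation for $\zeta$ is therefore solved by a contraction, as in Lemma 2.1.

By density, $\varphi$ is an admissible test function in (2.1). This gives $\mathcal J(w)=-\int\rho_0\psi(0)-\int_Q(m\,\partial_t\psi+\langle w\rangle)$. Hence (4.1) holds with the remainder

$$
-\int_Q\big\langle G(\cdot,m)-G(\cdot,\rho)-\partial_rG(\cdot,\rho)(m-\rho)\big\rangle .
$$

The function $\langle\partial_rG(z,r)\rangle$ is continuous in $r$ and bounded by $C(1+\Psi+|r|)$, with $\Psi\in L^2$. So it defines a continuous superposition operator on $L^2(Q)$, and the remainder is $o(\|m-\rho\|)$. □

**Lemma 4.2** *In the setting of Lemma 4.1, let $G'$ be another coefficient. Let $\rho^\theta$ be the density of $G^\theta=(1-\theta)G+\theta G'$, and put $w^\theta=G^\theta(\cdot,\rho^\theta)$. Then*

$$
\mathcal J(w^\theta)-\mathcal J(w^0)=-\theta\int_Q\langle G'(\cdot,\rho)-G(\cdot,\rho)\rangle+o(\theta).
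$$

*Proof* We have $\|\mathsf d(G^\theta(\cdot,\rho))\|\le C\theta$, so $\|\rho^\theta-\rho\|\le C\theta$ by (2.5). Now apply (4.1), noting that $w^\theta-G(\cdot,\rho^\theta)=\theta(G'-G)(\cdot,\rho^\theta)$. □

We next vary the mean in the cell problem. Let $r,r'$ solve (3.1) with means $m\neq m'$, and put

$$
v=\frac{r-r'}{m-m'},\qquad \bar F=\int_0^1\partial_rF(z,r'+\gamma(r-r'),\pi)\,d\gamma .
$$

Then

$$
\partial_sv=\nabla^2:(\bar F^av),\qquad\int_Yv=1,\qquad
\frac{\Phi^\pi(z,m)-\Phi^\pi(z,m')}{m-m'}=\int_Y\bar Fv. \tag{4.2}
$$

Since $\bar F^a\in\mathcal C$, Lemma 2.1 shows that $v\ge0$, that $\|v\|\le C$, and that the functions $v^2$ are equi-integrable.

**Lemma 4.3** *Let $\mathcal U$ be the closure of $\{\Phi^\alpha:\alpha\text{ strict}\}$ under locally uniform convergence on $\overline Q\times[0,\infty)$. Then $\mathcal U$ is a compact metrizable set of coefficients, and $\mathcal K(z,m)=\{\Phi(z,m):\Phi\in\mathcal U\}$. In particular $\mathcal K(z)$ is closed.*

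*Proof* Since $v$ is a probability density, the $a$-component of the quotient in (4.2) lies in $\mathcal C$ and its $b$-component is bounded. Its $f$-component is bounded by $C(1+m+m')$.

The map $(m,m')\mapsto\bar F\in L^2(Y)$ is Lipschitz, because $\partial_r^2F$ is bounded and $\|v\|\le C$. For two pairs of means, (2.5) gives

$$
\|v_1-v_2\|\le C\|(\bar F_1^a-\bar F_2^a)v_1\|.
$$

The right side tends to zero with $\|\bar F^a_1-\bar F^a_2\|$, uniformly, since $\bar F^a$ is bounded and the $v_1^2$ are equi-integrable. So the quotients in (4.2) are uniformly continuous on bounded sets of pairs $m\ne m'$, uniformly in $z$ and $\pi$. Hence the functions $\Phi^\pi(z,\cdot)$ are $C^1$, with locally equicontinuous derivatives.

Equicontinuity in $z$ follows from (2.5) and Assumption 3.1. The Arzelà–Ascoli theorem completes the proof. □

The last lemma of this section concerns patterns that are constant on most of the cell.

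**Lemma 4.4** *Suppose that $\pi$ equals a fixed $\nu\in\mathcal P(U)$ outside a set $S\subset Y$ with $|S|\le\theta$. Put $\Xi(m)=\Phi^\pi(z,m)-F(z,m,\nu)$. Then*

$$
|\Xi^b(m)|+|\Xi^a(m)|\le C\theta m,\qquad|\Xi^f(m)|\le C\theta(m+m^2), \tag{4.3}
$$

$$
|\Xi(m)-\Xi(m')|\le C_N\sqrt\theta\,|m-m'|\qquad\text{for }m,m'\in[0,N]. \tag{4.4}
$$

*Proof* Applying (2.5) to the constant function $m$ gives $\|r-m\|\le C\sqrt\theta\,m$. Consequently $\int_Sr\le C\theta m$ and $\int_Sr^2\le C\theta m^2$. As $r-m$ has mean zero,

$$
\Xi(m)=\int_S\big[F(z,r,\pi)-F(z,r,\nu)\big]
+\int_Y(r-m)^2\int_0^1(1-\gamma)\,\partial_r^2F(z,m+\gamma(r-m),\nu)\,d\gamma .
$$

Since $r\ge0$, we have $1+m+\gamma(r-m)\ge(1-\gamma)(1+m)$. The inner integral is thus bounded by $C/(1+m)$ in the components $b,a$, and by $C$ in the component $f$. This proves (4.3).

Let $\bar F_0$ be the difference quotient of $F(z,\cdot,\nu)$ between $m$ and $m'$. The bounds on $\|r-m\|$ and $\|r'-m'\|$ give $\|\bar F-\bar F_0\|\le C_N\sqrt\theta$. By (4.2), the difference quotient of $\Xi$ is $\int_Y(\bar F-\bar F_0)v$, and (4.4) follows. □

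## 5 Main Estimates

We first show that $\mathcal K$-valued fields can be produced by controls. We then show that controls produce nothing else.

**Proposition 5.1** *Let $\mathcal O=Q$, or let $\mathcal O=Y$ with $z$ frozen in $F$ and $\mathcal K$. Let $w_k$ be fields with values in $\mathcal K(z)$ almost everywhere, such that $\sup_k\|m_k\|<\infty$ and $\|\mathsf d(w_k)\|\to0$. Then there are Borel maps $\alpha_k:\mathcal O\to U$ such that*

$$
\int_{\mathcal O}\varphi\,(w[\alpha_k]-w_k)\to0\qquad\text{for all }\varphi\in C(\overline{\mathcal O}).
$$

*If $w_k=F(\cdot,m_k,\nu^*)$ on a Borel set $B_k$, the same convergence can be achieved with kernels that equal $\nu^*$ on $B_k$.*

*Proof* Fix $k$, write $w=w_k$, and let $\delta>0$. The set of pairs $(z,\Phi^\alpha(z,\mu))$, with $\alpha$ strict and $\mu\ge0$, is separable, and $(z,w(z))$ lies in its closure. So there is a countable Borel partition $(D_i)_{i\ge1}$ of $\mathcal O$, up to a null set, and there are triples $(z_i,\mu_i,\alpha^i)$ with

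$$
|z-z_i|+|w(z)-\Phi^{\alpha^i}(z_i,\mu_i)|<\delta\qquad\text{on }D_i .
$$

Merge all but finitely many $D_i$ into a set $D_0$. On $D_0$ take $\mu_0=0$ and any pattern, so that $\Phi=0$ there. By (3.2) we can do this in such a way that

$$
\bar w=\sum_i\mathbf 1_{D_i}\Phi^{\alpha^i}(z_i,\mu_i)
$$

is within $C\delta$ of $w$ in $L^2\times L^1$.

Let $r^i$ be the corresponding solutions of (3.1), and put $w^i=F(z_i,r^i,\alpha^i)$. On $D_i$ define

$$
\tilde\alpha_n(t,x)=\alpha^i(n^2t,nx),\qquad\tilde w_n(t,x)=w^i(n^2t,nx).
$$

Then $\tilde w_n\rightharpoonup\bar w$, and $\lim_n\|\tilde m_n\|^2=\sum_i|D_i|\,\|r^i\|^2\le C\sum_i|D_i|\mu_i^2\le C$. By Lemma 2.2, $\mathsf d(\tilde w_n)\to\mathsf d(\bar w)$. For large $n$, Assumption 3.1 shows that $F(\cdot,\tilde m_n,\tilde\alpha_n)$ is within $C\omega(\delta)$ of $\tilde w_n$. Hence (2.5) yields

$$
\limsup_n\Big(\|\rho^{\tilde\alpha_n}-\tilde m_n\|+\|w[\tilde\alpha_n]-\tilde w_n\|_{L^1}\Big)\le C\big(\|\mathsf d(w)\|+\delta+\omega(\delta)\big).
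$$

Take $\delta=1/k$, and choose $n=n(k)$ by a diagonal argument over a countable dense set of test functions.

For the last assertion, leave $B_k$ out of the partition. On $B_k$ use the control $\nu^*$ and put $\bar w=\tilde w_n=w$. □

**Corollary 5.2** *The set $\mathcal K(z)$ contains the segment between any two of its compatible elements. In particular $\mathcal K(z,m)$ is convex. It contains $F(z,m,\nu)$ for all $\nu\in\mathcal P(U)$, and $\Phi^\pi(z,m)$ for all patterns $\pi$.*

*Proof* We use Proposition 5.1 on $Y$ with $\varphi=1$. Let $w,w'\in\mathcal K(z)$ and $\theta\in(0,1)$.

If $m=m'$, the field equal to $w$ for $s\in(0,\theta)$ and to $w'$ otherwise has defect zero.

If $\xi\cdot(A-A')\xi=0$ with $|\xi|=1$, choose integer vectors $\xi_k$ with $e_k=\xi_k/|\xi_k|\to\xi$. Take the field equal to $w$ where $\xi_k\cdot y\in(0,\theta)$ modulo $1$, and to $w'$ elsewhere. By (2.3), its defect has norm at most $\kappa^{-1}|e_k\cdot(A-A')e_k|$, which tends to zero.

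In both cases the mean $\theta w+(1-\theta)w'$ belongs to $\mathcal K(z)$. Constant patterns, convexity and closedness then give $F(z,m,\nu)\in\mathcal K(z)$. Finally, apply the proposition to the field $F(z,r,\pi)$, where $r$ solves (3.1). □

**Proposition 5.3** *Let $\nu_n$ be kernels with $w[\nu_n]\rightharpoonup w$. Suppose that $\nu_n=\nu^*$ outside $E_n$, and that $\mathbf 1_{E_n}\to\vartheta$ weakly\* in $L^\infty(Q)$. For almost every $z_0$ there are patterns $\pi_k$ with*

$$
\Phi^{\pi_k}(z_0,m(z_0))\to w(z_0),\qquad\limsup_k|\{\pi_k\ne\nu^*(z_0)\}|\le\vartheta(z_0).
$$

*In particular, taking $E_n=Q$, every weak limit of fields $w[\nu_n]$ belongs to $\mathcal W$.*

*Proof* Write $w[\nu_n]=(\rho_n,j_n,A_n,\ell_n)$. By Lemma 2.1 we may assume that $\rho_n^2\rightharpoonup e$ in $L^1$. Consider the cubes $Q_\varepsilon=z_0+(0,\varepsilon^2)\times(0,\varepsilon)^d$. With respect to these cubes, almost every $z_0$ is a Lebesgue point of $(m,j,A)$ in the $L^2$ sense, and of $\ell,e,\vartheta,\nu^*$ in the $L^1$ sense. Fix such a point, identify $Q_\varepsilon$ with $Y$ by parabolic dilation, and take all norms on $Y$.

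Let $\pi$ equal $\nu_n$ on $E_n$ and $\nu^*(z_0)$ elsewhere. For $\chi\in C_c^\infty((0,1)^{1+d})$ with $0\le\chi\le1$, put

$$
\tilde m=m(z_0)+\chi(\rho_n-m),\qquad\tilde A=A(z_0)+\chi(A_n-A).
$$

Both $w[\nu_n]$ and $w$ solve (2.1). For fixed $\varepsilon$ and $\chi$, the product rule therefore gives

$$
\partial_s\tilde m-\nabla^2:\tilde A=g_n+\operatorname{div}g_n',\qquad g_n,g_n'\rightharpoonup0\ \text{ in }L^2(Y).
$$

Moreover $\int_Y\tilde m\to m(z_0)$. The symbols $1/(i\tau+\kappa|\xi|^2)$ and $\xi/(i\tau+\kappa|\xi|^2)$ vanish at infinity, so they define compact operators on functions of mean zero. Thus the cell defect of $(\tilde m,\tilde A)$, with $\bar m=m(z_0)$, tends to zero in $L^2$ as $n\to\infty$.

Let $o(1)$ now refer to the iterated limit $n\to\infty$, then $\varepsilon\to0$, then $\chi\uparrow1$. The first two limits take $\|(1-\chi)\rho_n\|^2$ to $e(z_0)\int_Y(1-\chi)^2$. Since $|A_n|\le C\rho_n$, it follows that

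$$
\|\tilde m-\rho_n\|+\|\tilde A-A_n\|=o(1).
$$

The function $\omega_\varepsilon=\omega\big(|z-z_0|+\operatorname{dist}(\nu^*(z),\nu^*(z_0))\big)$ is bounded, does not depend on $n$, and tends to zero in measure on $Y$. Hence $\int_Y\omega_\varepsilon(1+\rho_n^2)=o(1)$. It follows that $w[\nu_n]-F(z_0,\rho_n,\pi)=o(1)$ in $L^2\times L^1$.

Together these estimates give $\|\mathsf d(F(z_0,\tilde m,\pi))\|=o(1)$. By (2.5), the solution $r$ of (3.1) with data $(z_0,m(z_0),\pi)$ satisfies $\|r-\rho_n\|=o(1)$. Therefore

$$
\Phi^\pi(z_0,m(z_0))=\int_Yw[\nu_n]+o(1)=w(z_0)+o(1).
$$

Also $|\{\pi\neq\nu^*(z_0)\}|\le\vartheta(z_0)+o(1)$. A diagonal sequence gives the patterns $\pi_k$, and the last assertion follows from Corollary 5.2. □

## 6 Proofs of Theorems 3.3 and 3.5

*Proof of Theorem 3.5* (i) By Lemma 2.1, the fields $w[\nu]$ form a weakly relatively compact set. Their weak limits lie in $\mathcal W$ by Proposition 5.3. Conversely, Proposition 5.1 with $w_k=w$ shows that every $w\in\mathcal W$ is a weak limit of fields $w[\alpha_k]$. Since $\mathcal J$ is weakly continuous, (i) follows.

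(ii) By Lemma 4.3 and Filippov's selection lemma, there is a Borel map $z\mapsto\Phi_z\in\mathcal U$ with $w(z)=\Phi_z(z,m(z))$ almost everywhere. Then $G(z,r)=\Phi_z(z,r)$ is a coefficient with density $m$. Let $\psi$ be given by Lemma 4.1.

For $\Phi\in\mathcal U$ and a Borel set $B$, let $G'$ equal $\Phi$ on $B$ and $G$ elsewhere. The fields $w^\theta$ of Lemma 4.2 lie in $\mathcal W$, because the sets $\mathcal K(z,r)$ are convex. Minimality gives $\int_B\langle\Phi(\cdot,m)-w\rangle\le0$. As $B$ is arbitrary and $\mathcal U$ is separable, the first relation follows.

The function $r\mapsto\langle G(z,r)\rangle$ lies below $\overline H(z,r,\nabla\psi,\nabla^2\psi)$. It touches it at $r=m(z)$ and has derivative $-\partial_t\psi$ there. This gives the second relation.

(iii) For fixed $(z,m)$, let $L(j,A)$ be the minimum of $F^f(z,m,\nu)$ over the $\nu\in\mathcal P(U)$ with $(F^b,F^a)(z,m,\nu)=(j,A)$, and $+\infty$ if there is none. This function is convex and lower semicontinuous, and its conjugate is $\max_uH$. If $\overline H=\max_uH$, biconjugation gives $\ell\ge L(j,A)$ on $\mathcal K(z,m)$. For a minimizer $w$, a measurable selection now gives a kernel with the same $(m,j,A)$ and no larger cost. □

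*Proof of Theorem 3.3* Put $G=F(\cdot,\cdot,\nu^*)$.

**(ii) implies (i).** Fix $\Phi\in\mathcal U$ and a Borel set $B$. Let $G'$ equal $\Phi$ on $B$ and $G$ elsewhere, and take $\rho^\theta,w^\theta$ from Lemma 4.2. Define

$$
E_n=\{(t,x):n^2t\in(0,\theta)\text{ modulo }1\},\qquad
w_n=\mathbf 1_{E_n}G'(\cdot,\rho^\theta)+\mathbf 1_{E_n^c}G(\cdot,\rho^\theta).
$$

These fields take values in $\mathcal K(z)$, and

$$
w_n-w^\theta=(\mathbf 1_{E_n}-\theta)(G'-G)(\cdot,\rho^\theta).
$$

This difference converges weakly to zero. Its first component vanishes, and its oscillating factor depends only on time. So Lemma 2.2, applied to each component, gives $\mathsf d(w_n)\to0$.

By Proposition 5.1 there are kernels $\nu_n$, equal to $\nu^*$ outside $E_n$, with $J(\nu_n)\to\mathcal J(w^\theta)$. They form a diffuse spike variation of size $\theta$. Hence

$$
\Delta(\theta)\le-\theta\int_B\langle\Phi(\cdot,\rho^*)-G(\cdot,\rho^*)\rangle+o(\theta).
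$$

By (ii), the integral is nonpositive. Varying $B$, and $\Phi$ in a countable dense subset of $\mathcal U$, shows that the right side of (3.4) is at most the left side. The opposite inequality always holds.

**(i) implies (ii).** Take a diffuse spike variation of size $\theta$. Pass to a subsequence that realizes the lower limit of the costs, and along which $w[\nu_n]\rightharpoonup w$ and $\mathbf 1_{E_n}\to\vartheta\le\theta$ weakly\*. Put $\Xi=w-G(\cdot,m)$.

By Proposition 5.3, at almost every $z$ the vector $\Xi(z)$ is a limit of vectors

$$
\Phi^\pi(z,m(z))-F(z,m(z),\nu^*(z)),\qquad |\{\pi\ne\nu^*(z)\}|\le2\theta .
$$

So $\Xi$ satisfies the bounds (4.3). Since $\mathsf d(w)=0$, we obtain $\|\mathsf d(G(\cdot,m))\|\le C\theta$. By (2.5),

$$
\|m-\rho^*\|\le C\theta. \tag{6.1}
$$

By (3.4) and Corollary 5.2, the same patterns satisfy $\langle\Phi^\pi(z,\rho^*)-F(z,\rho^*,\nu^*)\rangle\le0$. Together with (4.4), this gives

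$$
\langle\Xi\rangle\le C_N\sqrt\theta\,|m-\rho^*|\qquad\text{on }O_N=\{m+\rho^*+\Psi\le N\}.
$$

Outside $O_N$ we use (4.3). From (4.1) and (6.1),

$$
\mathcal J(w)-J(\nu^*)\ge-C_N\theta^{3/2}-C\theta\int_{Q\setminus O_N}(1+m+\Psi)\,m-o(\theta),
$$

where $o(\theta)$ does not depend on the variation.

The functions $m^2$ inherit equi-integrability from Lemma 2.1, by weak lower semicontinuity of the norm. The last integral therefore tends to zero as $N\to\infty$, uniformly over all variations. Take the infimum, divide by $\theta$, and let first $\theta\to0$ and then $N\to\infty$. This gives (ii).

**Optimal controls.** By Theorem 3.5(i), the kernel of an optimal admissible control is optimal among kernels, so $\Delta\equiv0$. Since $H(z,\rho^*,u,\nabla\psi,\nabla^2\psi)\le\overline H$ for every $u$, (3.4) forces $\nu^*(z)$ to be carried by the $u$ for which equality holds. As $X_t^*$ has a density, the last assertion follows. □

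*Proof of Corollary 3.4* The case $r=\rho^*$ is immediate. Otherwise, choose $\xi\ne0$ with $g(r)=g^*(\rho^*)$, where

$$
g=\xi\cdot F^a(z,\cdot,u)\xi,\qquad g^*=\xi\cdot F^a(z,\cdot,\nu^*)\xi .
$$

By Assumption 3.2, both functions are increasing bi-Lipschitz bijections of $[0,\infty)$. For $\theta\in(0,1)$ there is thus a unique pair $(r_\theta,r'_\theta)$ with

$$
g(r_\theta)=g^*(r'_\theta),\qquad\theta r_\theta+(1-\theta)r'_\theta=\rho^* ,
$$

and $r_\theta\to r$ as $\theta\to0$. The vectors $F(z,r_\theta,u)$ and $F(z,r_\theta',\nu^*)$ are compatible. By Corollary 5.2 and (3.4),

$$
\theta H(r_\theta,u)+(1-\theta)H(r'_\theta,\nu^*)\le H(\rho^*,\nu^*).
$$

Subtract the right side, divide by $\theta$, and let $\theta\to0$ to obtain (3.5). □

## 7 An Explicit Case and the Proof of Theorem 3.6

**Example 7.1** Let $U=[a_-,a_+]$ with $0<a_-<a_+$, and let $b=0$, $\sigma=\sqrt{2u}\,I$ and $f=-r$. The controller is rewarded for concentrating the population.

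For a strict pattern $\alpha$, the cell equation is $\partial_sr=\Delta\beta$ with $\beta=\alpha r$. By Parseval's identity it implies $\int_Yr\beta=m\bar\beta$, where $\bar\beta=\int_Y\beta$. Integrating the inequality $(\beta-a_-r)(a_+r-\beta)\ge0$ gives

$$
a_-a_+\int_Yr^2\le(a_-+a_+)m\bar\beta-\bar\beta^2. \tag{7.1}
$$

Equality is attained by mixing the two compatible states $(r,u)=(\bar\beta/a_\pm,a_\pm)$. Hence

$$
\overline H(m,P)=\max_{u\in U}\Big\{mu\operatorname{tr}P+m^2+m^2\,\frac{(u-a_-)(a_+-u)}{a_-a_+}\Big\}.
$$

Where $\rho^*>0$, condition (3.4) says that, for one of the two choices of sign,

$$
\nu^*=\delta_{a_\pm}\qquad\text{and}\qquad\pm\operatorname{tr}\nabla^2\psi\ge\Big(\frac1{a_-}-\frac1{a_+}\Big)\rho^* .
$$

Pointwise maximization in $u$ would give only the sign of $\operatorname{tr}\nabla^2\psi$.

Now take $\rho_0=1$ and $h=0$. Every feedback that depends only on time has $\rho\equiv1$ and $\psi=2(T-t)$. It maximizes $H$ pointwise, but it violates (3.4).

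In fact no control is optimal. Let $w\in\mathcal W$, with $A=\beta I$. Expanding (2.1) in spatial Fourier series gives $\int_Q(m-1)\beta=-\frac12\|m(T)-1\|_{\dot H^{-1}}^2\le0$. By (7.1),

$$
-\mathcal J(w)\le\int_Q\frac{(a_-+a_+)\beta-\beta^2}{a_-a_+}\le T\,\frac{(a_-+a_+)^2}{4a_-a_+}.
$$

The last bound exceeds $T$ and is attained by a constant field in $\mathcal W$. Equality forces $\beta\equiv(a_-+a_+)/2$, and hence $m\equiv1$. But a kernel with density $1$ has cost $-T$. So the infimum of $J$ is not attained, even among kernels.

*Proof of Theorem 3.6* **Step 1: the dynamics.** Let

$$
\xi_1=(1,1,1),\quad\xi_2=(1,-1,-1),\quad\xi_3=(-1,1,-1),\quad\xi_4=(-1,-1,1),
$$

and put $\Pi_i=I_3-\frac13\xi_i\xi_i^\top$. For $v\in\mathbb R^4$ define

$$
B(v)=\sum_iv_i\Pi_i,\qquad A(v)=\operatorname{diag}\Big(B(v),\ \tfrac23\big(\textstyle\sum_iv_i\big)I_{d-3}\Big).
$$

We have $\operatorname{tr}\Pi_i=|\Pi_i|^2=2$ and $\Pi_i:\Pi_k=10/9$ for $i\ne k$. In particular $B$ is injective.

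Let $u^*=(\frac14,\frac14,\frac14,\frac14)$, so that $A(u^*)=\frac23I$. Take

$$
U=\{u:\textstyle\sum_iu_i=1,\ |u-u^*|\le\delta\},\qquad\sigma(u)=(2A(u))^{1/2}.
$$

For small $\delta$, Assumption 3.2 holds.

**Step 2: a quadratic form.** Let $\Lambda$ be the closed cone of those $v$ for which $B(v)$ is not definite, and put $q(v)=-\sum_{i<k}v_iv_k$. A direct computation gives

$$
2|B(v)|^2-(\operatorname{tr}B(v))^2=\tfrac{32}9\,q(v).
$$

If $\xi\cdot B(v)\xi=0$ and $|\xi|=1$, then $\operatorname{tr}B(v)=B(v):(I_3-\xi\xi^\top)$. By the Cauchy–Schwarz inequality, $q(v)\ge0$, with equality only if $B(v)$ is a multiple of $I_3-\xi\xi^\top$.

The diagonal entries of $B(v)$ are all equal. So equality with $v\ne0$ forces $\xi$ to be parallel to some $\xi_i$, and $v$ to lie on the $i$-th coordinate axis. Thus $q\ge0$ on $\Lambda$, and on $\Lambda$ it vanishes only along the four axes.

**Step 3: the cost.** Fix a small $\varepsilon>0$. Choose $\chi\in C_c^\infty(\mathbb R)$ with $|\chi|\le1$ and $\chi(x)=x$ for $|x|\le2\varepsilon$. Choose a smooth convex function $c$ that vanishes on $[-\varepsilon,\varepsilon]$ and has bounded second derivative $c''\ge|\chi''|$. The function

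$$
\Theta_0(v)=-\prod_i\chi(v_i)+\sum_ic(v_i)
$$

has bounded Hessian and is convex in each variable separately. Put

$$
\Theta(v)=\Theta_0(v)+\eta|v|^2+Nq(v),\qquad\eta=\varepsilon^2/32 .
$$

For large $N$, the function $\Theta$ is convex along every line with direction in $\Lambda$. Indeed, for unit directions close to an axis, the second derivative of $\Theta_0$ is at least $-2\eta$, and $q\ge0$. On the remaining unit directions of $\Lambda$, $q$ has a positive lower bound.

Since $\Theta(0)=0$ and $\nabla\Theta(0)=0$, it follows that $\Theta\ge0$ on $\Lambda$. Define

$$
L(v)=\Theta(v-u^*)-\Theta(-u^*),\qquad f(r,u)=L(ru)/r.
$$

The function $f$ is smooth up to $r=0$, and Assumption 3.1 holds. For the constant control $u^*$ we have $\rho^*\equiv1$ and $\partial_rF^f(1,u^*)=0$. Hence $\psi\equiv0$ and $\langle w\rangle=-\ell$.

**Step 4: iterated plane variations.** The closed set

$$
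\Big\{\big(\textstyle\sum_iv_i,\ 0,\ A(v),\ \ell\big):\ v\in\mathbb R^4,\ \ell\ge L(v)\Big\}
$$

contains every $F(r,u)$. If $B(v)$ is definite, then $\sum_iv_i=\frac12\operatorname{tr}B(v)$ is nonzero and has the same sign, so $A(v)$ is definite. Hence compatible elements of this set have parameters that differ by a vector of $\Lambda$. By Step 3 the set contains the segments between such elements, and so it contains $\mathcal K^{\rm lam}$.

If $m=\sum_iv_i=1$, then $B(v-u^*)$ has trace zero, so $v-u^*\in\Lambda$. Therefore $\ell\ge L(v)\ge L(u^*)$, which is the asserted inequality.

**Step 5: a better pattern.** With $y'=(y_1,y_2,y_3)$, put

$$
v_i(y)=\varepsilon\cos(2\pi\xi_i\cdot y'),\qquad r=1+\sum_iv_i,\qquad\alpha=(u^*+v)/r .
$$

If $\varepsilon$ was chosen small enough, $\alpha$ takes values in $U$. Since $\Pi_i\xi_i=0$, we have

$$
\nabla^2:(rA(\alpha))=\nabla^2:A(u^*+v)=0=\partial_sr .
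$$

So $r$ solves (3.1) with mean $1$.

By orthogonality, $\int_Yq(v)=0$ and $\int_Y|v|^2=2\varepsilon^2$. A sum $\sum_i\pm\xi_i$ vanishes exactly when all signs agree, so $\int_Y\prod_iv_i=\varepsilon^4/8$. Consequently

$$
\int_YF^f(r,\alpha)-F^f(1,u^*)=\int_Y\Theta(v)=2\eta\varepsilon^2-\frac{\varepsilon^4}8=-\frac{\varepsilon^4}{16}<0 .
$$

Thus (3.4) fails at every point, and $u^*$ is not optimal by Theorem 3.3. □
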